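\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Pd}{\mathsf{P}_{\mathrm{d}}}
\newcommand{\EB}{E_{\mathrm{B}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Derivation of the Truong--Tan Exponent for Variable-Length Lossy Source-Channel Coding with Feedback, and Its Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truong and Tan gave the formula $\max\{0,B(1-R(D)/C)\}$ for the best excess-distortion exponent of variable-length feedback codes that carry a discrete memoryless source over a discrete memoryless channel. Here $R(D)$ is the rate-distortion function, $C$ is the capacity, and $B$, assumed finite, is the largest relative entropy between two rows of the channel matrix. We give a short proof from textbook results. The converse rests on a supermartingale formed from the posterior and on H\"older's inequality, and the code retransmits at most once. The formula holds whenever $R(D)>0$ and every source letter has a reproduction of zero distortion. The published statement omits these two conditions, and without them it can fail. For $B<\infty$, our argument determines all the finite-valued distortion measures and distortion levels for which the formula is true.
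\end{abstract}

\begin{IEEEkeywords}
Feedback, Variable-length codes, Excess distortion, Reliability function, R\'enyi divergence.
\end{IEEEkeywords}

\section{Introduction}

Suppose that a discrete memoryless channel (DMC) has noiseless feedback and that only the mean of the decoding time is constrained. Burnashev~\cite{Burnashev} found that the best error exponent at a rate $R$ below the capacity $C$ is then $B(1-R/C)$, where $B$ is the largest relative entropy between two rows of the channel matrix. Truong and Tan~\cite{TT} replaced the message by a block of a discrete memoryless source (DMS), to be reproduced within distortion $D$. Their main theorem states that, for $B<\infty$, the best exponent is
\begin{equation}\label{eq:EB}
\EB(D):=\max\left\{0,\,B\left(1-\frac{R(D)}{C}\right)\right\}.
\end{equation}
This paper gives a short proof of that formula. As printed, the theorem has exceptions, which occur only if $R(D)=0$ or if some source blocks have no reproduction within distortion $D$. We prove the formula in every case in which it is true, and we identify the remaining cases.

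\subsection{Related Works}

Yamamoto and Itoh~\cite{YI} attained Burnashev's exponent by alternating a message phase and a control phase until the receiver accepts. Lalitha and Javidi~\cite{LJ} showed that one such round is enough for channel coding, if a rejection is followed by a single long block code. Berlin, Nakibo\u{g}lu, Rimoldi, and Telatar~\cite{BNRT} simplified Burnashev's converse. They cut the transmission at the first time the posterior error probability is small. They then bound the first part by capacity and reduce the second part to a sequential test between a set of messages and its complement. Guo and Kostina~\cite{GK} extended this argument to almost lossless source-channel coding. Yavas~\cite{Yavas} recently recovered Burnashev's converse from a second-order bound for equiprobable messages, using the R\'enyi entropy of the posterior and the extrinsic Jensen--Shannon divergence.

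For lossy transmission, the only earlier derivation of~\eqref{eq:EB} known to us is the one in~\cite{TT}. Its direct part combines Marton's exponent~\cite{Marton} with an unbounded number of randomly coded Yamamoto--Itoh rounds. Its converse follows the plan of~\cite{BNRT}. It invokes a second-order theorem of Kostina, Polyanskiy, and Verd\'u~\cite{KPV} for the first part, and analyzes a test between a distortion ball and its complement for the second. The reduction to a test is the step that does not transfer from~\cite{BNRT}. A source block and an acceptable reproduction of it can lie on opposite sides of the boundary of the ball, so an error of the test need not be an excess-distortion event.

\subsection{Main Contributions}

\begin{enumerate}
\item In the converse we dispense with the hypothesis test. Lemma~\ref{lem:key} compares the whole posterior at the cut with the whole posterior at the decoding time. The comparison covers all sets of source blocks at once, including the error set that the decoder eventually selects. This lemma is the new ingredient, and it takes the place of both appendices of~\cite{TT}. The cut is that of~\cite{BNRT}. Before the cut we need only Burnashev's entropy bound and the converse for \emph{average} distortion.
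\item In the direct part we adapt the one-round code of~\cite{LJ}. As in~\cite{TT}, the control signal tells the decoder whether the distortion is acceptable. After a rejection the source block is sent uncompressed, as in the zero-error scheme of~\cite{GK}. No source coding exponent and no analysis of repeated rounds is needed.
\item For $B<\infty$, the same two arguments show exactly when~\eqref{eq:EB} is the reliability function.
\end{enumerate}

\subsection{Organization of the Paper}

Section~\ref{sec:setting} describes the model and Section~\ref{sec:main} contains the theorem. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the lower and upper bounds. The two appendices deal only with the exceptional distortion measures and levels.

\subsection{Notational Conventions}

Logarithms are natural, $-\ln 0=\infty$, and $\inf\emptyset=\infty$. Entropy and relative entropy are written $H(\cdot)$ and $\KL(\cdot\|\cdot)$. We put $Y^n=(Y_1,\dots,Y_n)$. The symbols $a,b$ stand for letters and $u,v,w$ for blocks of $N$ letters.

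\section{Problem Setting}\label{sec:setting}

\subsection{Basic Definitions}

The source $V_1,V_2,\dots$ consists of independent copies of a random variable $V$ on a finite set $\calV$. The channel is a DMC $W$ with finite alphabets $\calX$ and $\calY$. We fix a level $D\ge0$ and a distortion measure $d:\calV\times\calV\to[0,\infty)$ with largest value $d_{\max}$. For blocks, $d(v,w):=\frac1N\sum_{i=1}^N d(v_i,w_i)$.

\begin{definition}
A \emph{variable-length feedback code} for $V^N$ consists of encoders $f_n:\calV^N\times\calY^{n-1}\to\calX$, decoders $g_n:\calY^n\to\calV^N$, and a stopping time $\tau_N$ of the output process. The $n$th channel input is $X_n=f_n(V^N,Y^{n-1})$. The \emph{excess-distortion probability} is
\[
\Pd(N,D):=\bbP\big(d(V^N,g_{\tau_N}(Y^{\tau_N}))>D\big).
\]
\end{definition}

\begin{definition}
The \emph{reliability function} $E^*(D)$ is the supremum of the numbers $E\ge0$ for which some sequence of codes satisfies
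\begin{equation}\label{eq:achievable}
\limsup_{N\to\infty}\frac{\bbE[\tau_N]}{N}\le1
\qquad\text{and}\qquad
\liminf_{N\to\infty}-\frac{\ln \Pd(N,D)}{N}\ge E .
\end{equation}
\end{definition}

The quantities in~\eqref{eq:EB} are
\[
B:=\max_{x,x'}\KL\big(W(\cdot|x)\,\|\,W(\cdot|x')\big),\qquad
C:=\max_{P_X}I(X;Y),\qquad
R(D):=\inf_{P_{\hat V|V}:\ \bbE[d(V,\hat V)]\le D}I(V;\hat V).
\]
Each of $B$ and $C$ vanishes exactly when all rows of $W$ coincide, and in that case $\EB(D):=0$, as in~\cite{TT}. The function $R(\cdot)$ is nonincreasing and convex. It is also right-continuous, because a limit point of optimal test channels for levels $D_j\downarrow D$ is admissible at level $D$.

We assume throughout that $B<\infty$. All rows of $W$ then have the same support, so after deleting the outputs that never occur we have
\[
\lambda:=\min_{x,y}W(y|x)>0 .
\]

\subsection{Two Boundary Effects}

Some source blocks may have no acceptable reproduction. Put $m(a):=\min_b d(a,b)$ and
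\[
\mu_N:=\bbP\Big(\frac1N\sum_{i=1}^N m(V_i)>D\Big),\qquad
E_\infty(D):=\liminf_{N\to\infty}-\frac{\ln\mu_N}{N}.
\]
Every code has $\Pd(N,D)\ge\mu_N$, and therefore
\begin{equation}\label{eq:floor}
E^*(D)\le E_\infty(D).
\end{equation}
We call $d$ \emph{normal} if $m\equiv0$, for instance if $d(a,a)=0$ for all $a$. Under this customary assumption, $\mu_N=0$ and $E_\infty(D)=\infty$.

At the other extreme, a constant guess may already be exponentially reliable.

\begin{definition}
The level $D$ is \emph{slack} if there is a letter $b$ such that either $\bbE[d(V,b)]<D$, or $d(V,b)\le D$ almost surely.
\end{definition}

At a slack level $R(D)=0$, and hence $\EB(D)=B$.

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $B<\infty$.
\begin{enumerate}
\item[(a)] If $D$ is not slack, and in particular if $R(D)>0$, then $E^*(D)=\min\{\EB(D),E_\infty(D)\}$. If in addition $d$ is normal, this reads
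\[
E^*(D)=\max\left\{0,\,B\left(1-\frac{R(D)}{C}\right)\right\}.
\]
\item[(b)] If $D$ is slack, then $\min\{B+\kappa,E_\infty(D)\}\le E^*(D)\le E_\infty(D)$ for some $\kappa>0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part (a) follows from Proposition~\ref{prop:ach}, Proposition~\ref{prop:conv}, and~\eqref{eq:floor}. Part (b) is proved in Appendix~\ref{app:slack}.
\end{IEEEproof}

We add three remarks on the relation to \cite[Theorem~1]{TT}, which asserts $E^*(D)=\EB(D)$ under the sole assumption $B<\infty$.
\begin{enumerate}
\item Theorem~\ref{thm:main} decides every instance of that assertion. At a level that is not slack, it is true if and only if $E_\infty(D)\ge\EB(D)$. At a slack level, it is true if and only if $E_\infty(D)=B$. For normal $d$, it is thus true precisely at the levels that are not slack.
\item Slack levels occur in the most familiar example. For a uniform bit with Hamming distortion, the formula holds for $0\le D\le1/2$, whereas $E^*(D)>B$ for $D>1/2$. Indeed $E^*(1)=\infty$.
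\item The term $E_\infty(D)$ cannot be dropped either. Take a uniform bit, $d(a,b)=a+\mathbf{1}\{a\ne b\}$, and $D=3/4$. Then $R(D)$ and $E_\infty(D)$ both equal $\ln2-h(1/4)$, where $h$ is the binary entropy function. On a binary symmetric channel, however, $\EB(D)\to\infty$ as the crossover probability tends to zero.
\end{enumerate}

\section{Achievability Proof}\label{sec:ach}

We use two classical theorems on block codes without feedback.

\begin{lemma}[Rate-distortion theorem {\cite[Chapter~7]{CK}}]\label{lem:rd}
Let $d$ be normal and $R>R(D)$. There are sets $\mathcal{C}_N\subset\calV^N$ with $|\mathcal{C}_N|\le e^{NR}$ and $\bbP(\min_{w\in\mathcal{C}_N}d(V^N,w)>D)\to0$.
\end{lemma}

The same conclusion holds for any $d$ with $\mu_N\to0$; see Appendix~\ref{app:normal}.

\begin{lemma}[Channel coding theorem {\cite[Section~5.6]{Gallager}}]\label{lem:cc}
For each $r\in(0,C)$ there is $\rho(r)>0$ with the following property. For every $\ell\ge1$, some code of length $\ell$ with $\lceil e^{\ell r}\rceil$ messages has maximal error probability at most $4e^{-\ell\rho(r)}$.
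\end{lemma}

\begin{proposition}[Achievability]\label{prop:ach}
If $B<\infty$, then $E^*(D)\ge\min\{\EB(D),E_\infty(D)\}$.
\end{proposition}

The code runs one Yamamoto--Itoh round of length $N$. Rejections are rare, so a retransmission of any length proportional to $N$ adds only $o(N)$ to the mean decoding time.

\begin{IEEEproof}
The bound is zero unless $R(D)<C$ and $E_\infty(D)>0$, so assume both. In particular $\mu_N\to0$. Fix $\gamma\in(R(D)/C,1)$, $R\in(R(D),\gamma C)$, and $\eps\in(0,B)$. Fix also an integer $K$ with $KC/2\ge\ln|\calV|$ and $K\rho(C/2)\ge B$.

\medskip\noindent\underline{Step 1: Message Phase}

The encoder selects a word of $\mathcal{C}_N$ with least distortion from $V^N$. It sends the index of this word with the code of Lemma~\ref{lem:cc} of length $\lceil\gamma N\rceil$ and rate $R/\gamma$. The word $\tilde V^N$ that the decoder obtains satisfies $\bbP(d(V^N,\tilde V^N)>D)\to0$. Feedback reveals $\tilde V^N$ to the encoder.

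\medskip\noindent\underline{Step 2: Control Phase}

Let $k:=N-\lceil\gamma N\rceil$, and let $(x,x')$ attain the maximum that defines $B$. The encoder sends $k$ copies of $x$ if $d(V^N,\tilde V^N)\le D$, and $k$ copies of $x'$ otherwise. The decoder accepts if
\[
\prod_{n=N-k+1}^{N}\frac{W(Y_n|x)}{W(Y_n|x')}\ge e^{k(B-\eps)},
\]
in which case it stops at time $N$ and outputs $\tilde V^N$. When $x$ is sent, the probability of acceptance tends to one by the law of large numbers. When $x'$ is sent, the product has mean one, so the probability of acceptance is at most $e^{-k(B-\eps)}$.

\medskip\noindent\underline{Step 3: One Retransmission}

After a rejection, the encoder sends $V^N$ itself with the code of Lemma~\ref{lem:cc} of length $KN$ and rate $C/2$. The decoder then stops and outputs a reproduction of least distortion for the decoded block.

\medskip\noindent\underline{Step 4: Length and Excess Distortion}

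By Steps 1 and 2, the probability of rejection tends to zero. Hence $\bbE[\tau_N]=N+KN\cdot o(1)$. Excess distortion requires that $x'$ be sent and accepted, or that the retransmission be decoded wrongly, or that $V^N$ have no reproduction within $D$. Thus
\begin{equation}\label{eq:three}
\Pd(N,D)\le e^{-k(B-\eps)}\,\bbP\big(d(V^N,\tilde V^N)>D\big)+4e^{-KN\rho(C/2)}+\mu_N .
\end{equation}
It follows that $E^*(D)\ge\min\{(1-\gamma)(B-\eps),E_\infty(D)\}$. Now let $\eps\downarrow0$ and $\gamma\downarrow R(D)/C$.
\end{IEEEproof}

\section{Converse Proof}\label{sec:conv}

Fix a code, and let its encoders keep running after the decoder has stopped. Let $\calS$ be the support of $V^N$, and put $\pi_n(v):=\bbP(V^N=v\,|\,Y^n)$ for $v\in\calS$. For an almost surely finite stopping time $\sigma$ of the outputs, $\pi_\sigma$ is the conditional law of $V^N$ given $Y^\sigma$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
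\pi_{n+1}(v)=\pi_n(v)\,\frac{W(Y_{n+1}|f_{n+1}(v,Y^n))}{q_n(Y_{n+1})},
\qquad
q_n(y):=\sum_{u\in\calS}\pi_n(u)\,W(y|f_{n+1}(u,Y^n)),
\end{equation}
where $q_n$ is the conditional law of $Y_{n+1}$ given $Y^n$. In particular $\pi_{n+1}(v)\ge\lambda\pi_n(v)>0$.

Each reproduction $w\in\calV^N$ has an \emph{error set} $A_w:=\{v\in\calS:d(v,w)>D\}$. Define
\[
Z_n:=\min_{w\in\calV^N}\pi_n(A_w),
\]
which is the conditional excess-distortion probability of the distortion-MAP rule of~\cite{TT}. The definition shows that
\begin{equation}\label{eq:Z}
Z_{n+1}\ge\lambda Z_n
\qquad\text{and}\qquad
\bbE[Z_{\tau_N}]\le\Pd(N,D).
\end{equation}
The three lemmas below say, roughly, that $Z_n$ starts away from zero, needs $NR(D)/C$ channel uses to become small, and afterwards decays at an exponential rate of at most $B$.

\begin{lemma}\label{lem:start}
If $D$ is not slack, there is $z>0$ such that $Z_0\ge z$ for every $N$.
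\end{lemma}

\begin{IEEEproof}
For each letter $b$, the variable $d(V,b)-D$ has nonnegative mean and is positive with positive probability. So the numbers $\bbP(\sum_{i=1}^j(d(V_i,b)-D)>0)$, $j\ge1$, are all positive. Their lower limit is at least $1/2$, by the law of large numbers if the mean is positive and by the central limit theorem if it is zero. They therefore exceed some $c\in(0,1)$ for all $j$ and $b$. Given $w$, group the positions $i$ according to the letter $w_i$. The groups are independent, so $\pi_0(A_w)\ge c^{|\calV|}=:z$.
\end{IEEEproof}

\begin{lemma}\label{lem:cap}
Every stopping time $\sigma$ with finite mean satisfies $C\,\bbE[\sigma]\ge N R\big(D+d_{\max}\bbE[Z_\sigma]\big)$.
\end{lemma}

\begin{IEEEproof}
We begin with Burnashev's entropy bound~\cite{Burnashev,BNRT}. Given $Y^n=y^n$, the mean of $H(\pi_n)-H(\pi_{n+1})$ is
\[
I(V^N;Y_{n+1}|Y^n=y^n)\le I(X_{n+1};Y_{n+1}|Y^n=y^n)\le C .
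\]
So $H(\pi_n)+nC$ is a submartingale with bounded increments, and optional stopping gives
\[
C\,\bbE[\sigma]\ge H(\pi_0)-\bbE[H(\pi_\sigma)]=I(V^N;Y^\sigma).
\]
Let $\hat V^N$ be a function of $Y^\sigma$ that attains the minimum in $Z_\sigma$. Its distortion exceeds $D$ with probability $\bbE[Z_\sigma]$, so $\bbE[d(V^N,\hat V^N)]\le D+d_{\max}\bbE[Z_\sigma]$. Since the source letters are independent and $R(\cdot)$ is convex and nonincreasing,
\[
I(V^N;Y^\sigma)\ge\sum_{i=1}^N I(V_i;\hat V_i)\ge\sum_{i=1}^N R\big(\bbE[d(V_i,\hat V_i)]\big)\ge N R\big(D+d_{\max}\bbE[Z_\sigma]\big),
\]
which proves the lemma.
\end{IEEEproof}

For $s>0$, let
\[
B_s:=\max_{x,x'}\ \frac1s\ln\sum_{y}W(y|x)^{1+s}\,W(y|x')^{-s}\ \ge 0
\]
be the largest R\'enyi divergence of order $1+s$ between two rows of $W$. At $s=0$ the logarithm vanishes and has derivative $\KL(W(\cdot|x)\|W(\cdot|x'))$. Hence $B_s\to B$ as $s\downarrow0$.

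\begin{lemma}\label{lem:key}
Let $\sigma\le\tau$ be stopping times with finite means, and suppose that $Z_\sigma\ge\eta$ almost surely for a constant $\eta>0$. Then for every $s>0$,
\[
-\ln\bbE[Z_\tau]\le B_s\,\bbE[\tau-\sigma]+\frac{1+s}{s}\ln\frac1\eta .
\]
\end{lemma}

\begin{IEEEproof}
Fix $v\in\calS$. By~\eqref{eq:bayes},
\[
\bbE\left[\Big(\frac{\pi_n(v)}{\pi_{n+1}(v)}\Big)^{s}\,\middle|\,Y^n\right]
=\sum_y q_n(y)^{1+s}\,W(y|f_{n+1}(v,Y^n))^{-s}\le e^{sB_s}.
\]
The inequality holds because $q_n$ is a mixture of rows of $W$ and $t\mapsto t^{1+s}$ is convex. Thus $M_n(v):=e^{-nsB_s}\pi_n(v)^{-s}$ is a positive supermartingale. Optional stopping applies to such a process at any almost surely finite stopping times, so $\bbE[M_\tau(v)|Y^\sigma]\le M_\sigma(v)$. Multiply by $\pi_\sigma(v)/M_\sigma(v)$, sum over $v$, and take expectations. The result is
\begin{equation}\label{eq:G}
\bbE\big[e^{-sB_s(\tau-\sigma)}\,G\big]\le1,
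\qquad\text{where}\quad
G:=\sum_{v\in\calS}\pi_\sigma(v)^{1+s}\,\pi_\tau(v)^{-s}.
\end{equation}
On each sample path, H\"older's inequality gives, simultaneously for all $A\subset\calS$,
\begin{equation}\label{eq:holder}
\pi_\sigma(A)=\sum_{v\in A}\big(\pi_\sigma(v)^{1+s}\pi_\tau(v)^{-s}\big)^{\frac1{1+s}}\,\pi_\tau(v)^{\frac s{1+s}}
\le G^{\frac1{1+s}}\,\pi_\tau(A)^{\frac s{1+s}} .
\end{equation}
Take for $A$ an error set with $\pi_\tau(A)=Z_\tau$. Like every error set, it has $\pi_\sigma(A)\ge Z_\sigma\ge\eta$. Hence $Z_\tau>0$ and $G\ge\eta^{1+s}Z_\tau^{-s}$. Substituting in~\eqref{eq:G},
\[
\eta^{-(1+s)}\ge\bbE\big[e^{-sB_s(\tau-\sigma)}Z_\tau^{-s}\big]\ge e^{-sB_s\bbE[\tau-\sigma]}\,\big(\bbE[Z_\tau]\big)^{-s}.
\]
The last step is Jensen's inequality for the jointly convex function $(t,\zeta)\mapsto\exp(-sB_st-s\ln\zeta)$. Taking logarithms completes the proof.
\end{IEEEproof}

Inequality~\eqref{eq:holder} is a form of data processing for R\'enyi divergence that is familiar from strong converses; see, e.g.,~\cite{PV}. Here it is applied to two posteriors on one sample path, which is why $A$ may depend on the outputs after time $\sigma$.

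\begin{proposition}[Converse]\label{prop:conv}
If $B<\infty$ and $D$ is not slack, then $E^*(D)\le\EB(D)$.
\end{proposition}

\begin{IEEEproof}
Consider codes that satisfy~\eqref{eq:achievable} with some $E>0$; if there are none, then $E^*(D)=0$. Fix $s>0$ and $\delta\in(0,z)$, with $z$ from Lemma~\ref{lem:start}. For large $N$ we have $\bbE[\tau_N]<\infty$ and $\Pd(N,D)\le\delta$. Following~\cite{BNRT}, put
\[
\sigma:=\min\big\{\tau_N,\ \inf\{n\ge0:Z_n\le\delta\}\big\}.
\]
If $\sigma=0$ then $Z_\sigma>\delta$, and otherwise $Z_{\sigma-1}>\delta$. In both cases~\eqref{eq:Z} gives $Z_\sigma\ge\lambda\delta$. By Lemma~\ref{lem:key} and~\eqref{eq:Z},
\begin{equation}\label{eq:final}
-\ln\Pd(N,D)\le B_s\big(\bbE[\tau_N]-\bbE[\sigma]\big)+\frac{1+s}{s}\ln\frac1{\lambda\delta}.
\end{equation}
If $C=0$ then $B_s=0$, and~\eqref{eq:final} contradicts $E>0$. So $C>0$.

Either $Z_\sigma\le\delta$ or $\sigma=\tau_N$, so $\bbE[Z_\sigma]\le\delta+\bbE[Z_{\tau_N}]\le2\delta$. Lemma~\ref{lem:cap} then gives $\bbE[\sigma]\ge NR(D+2\delta d_{\max})/C$. Insert this in~\eqref{eq:final}, divide by $N$, and let $N\to\infty$:
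\[
E\le B_s\left(1-\frac{R(D+2\delta d_{\max})}{C}\right).
\]
Letting $s\downarrow0$ and then $\delta\downarrow0$ yields $E\le B(1-R(D)/C)$.
\end{IEEEproof}

\section{Conclusion}

For $B<\infty$ and a normal distortion measure, the reliability function equals $\max\{0,B(1-R(D)/C)\}$ exactly at the levels that are not slack, which include all levels with $R(D)>0$. The main step, Lemma~\ref{lem:key}, uses no property of the error sets, so it applies equally to other fidelity criteria and to list decoding. At slack levels we have given only bounds, and it would be interesting to find the exact exponent there.

\appendices

\section{Lemma~\ref{lem:rd} for Distortion Measures That Are Not Normal}\label{app:normal}

Assume that $\mu_N\to0$ and $R>R(D)$, and put $\bar m:=\bbE[m(V)]$. The measure $d'(a,b):=d(a,b)-m(a)$ is normal, and its rate-distortion function is $t\mapsto R(t+\bar m)$.

If $m(V)$ is almost surely constant, then $\bar m\le D$, and we apply Lemma~\ref{lem:rd} to $d'$ at level $D-\bar m$. Otherwise, $\mu_N\to0$ and the central limit theorem force $\bar m<D$. The function $R(\cdot)$ is finite and convex on $[\bar m,\infty)$, hence continuous at $D$, so $R(D')<R$ for some $D'\in(\bar m,D)$. Apply Lemma~\ref{lem:rd} to $d'$ at level $D'-\bar m$. With probability tending to one we also have $\frac1N\sum_i m(V_i)\le\bar m+D-D'$. Adding the two bounds gives $\min_{w\in\mathcal{C}_N}d(V^N,w)\le D$ with probability tending to one.

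\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:slack}

The upper bound is~\eqref{eq:floor}. Let $b$ be a letter that makes $D$ slack, and put $\tilde V^N:=(b,\dots,b)$. Then $\bbP(d(V^N,\tilde V^N)>D)\le e^{-\kappa N}$ for some $\kappa>0$, either by Chernoff's bound or because the probability is zero. If $C=0$, then $B=0$, and the constant output $\tilde V^N$ attains the exponent $\kappa$.

If $C>0$, run Steps 2 and 3 of the proof of Proposition~\ref{prop:ach} with this $\tilde V^N$, with $k=N$, and with $K$ enlarged so that $K\rho(C/2)\ge B+\kappa$. Again $\bbE[\tau_N]=N+o(N)$, and~\eqref{eq:three} gives $E^*(D)\ge\min\{B-\eps+\kappa,E_\infty(D)\}$. Let $\eps\downarrow0$.

\end{document}
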